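# Which Distributions Make Small Recourse Problems Hard? A Dichotomy for Piecewise Analytic Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanasusanto, Kuhn and Wiesemann (*Mathematical Programming*, 159:557–569, 2016) proved that solving a linear two-stage stochastic program to high accuracy is #P-hard under independent uniform random data. We ask which other marginal distributions have this effect. We consider programs with a bounded first stage, fixed and relatively complete recourse, and a second stage that splits into blocks of bounded size. The number of random variables is unrestricted. Suppose that they are i.i.d. with a fixed, computable, piecewise analytic distribution, which has finitely many rational break points of algebraic-logarithmic type and regular tails. We show that the complexity depends only on the number of singular points of this distribution. With at most one, the programs can be solved deterministically in time polynomial in the input length and the number of requested digits. With two or more, the task is #P-hard, even for a single second-stage constraint. Thus gamma and one-sided truncated normal marginals are tractable, while beta, triangular and two-sided truncated normal marginals are hard. The algorithm also covers lognormal and Weibull marginals.

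**Keywords:** stochastic programming; complexity theory; dichotomy theorems.

## 1 Introduction

We study the two-stage stochastic program

$$
\text{maximize}\quad \boldsymbol c^\top\boldsymbol x+\mathbb E\big[Q(\boldsymbol x,\tilde{\boldsymbol\xi})\big]\qquad\text{subject to}\quad \boldsymbol A\boldsymbol x=\boldsymbol b,\ \ \boldsymbol x\in\mathbb R^{n_1}_+,\tag{1a}
$$

in which $Q(\boldsymbol x,\boldsymbol\xi)$ is the optimal value of

$$
\text{maximize}\quad \boldsymbol q(\boldsymbol\xi)^\top\boldsymbol y\qquad\text{subject to}\quad \boldsymbol T(\boldsymbol\xi)\boldsymbol x+\boldsymbol W\boldsymbol y=\boldsymbol h(\boldsymbol\xi),\ \ \boldsymbol y\in\mathbb R^{n_2}_+.\tag{1b}
$$

All data are rational, the maps $\boldsymbol q,\boldsymbol T,\boldsymbol h$ are affine, and $\tilde{\boldsymbol\xi}\in\mathbb R^k$ has independent components. Unless stated otherwise, these share a distribution $\mu$, which is fixed and not part of the input. We assume throughout that the feasible set of (1a) is nonempty and bounded, and that $Q(\boldsymbol x,\tilde{\boldsymbol\xi})$ is almost surely finite for every feasible $\boldsymbol x$.

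Hanasusanto, Kuhn and Wiesemann [12], repairing an argument of Dyer and Stougie [8], showed that solving (1) to high accuracy is #P-hard if $\mu$ is uniform on $[0,1]$. Their proof concerns the expected recourse value

$$
\mathcal Q_\mu(\boldsymbol\alpha,\beta)=\mathbb E\big[\max\{\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta,0\}\big],\tag{2}
$$

and it relies on the piecewise polynomial formula for the volume of a knapsack polytope [7]. Buchheim [5] refined the picture for the uniform distribution. The problem stays hard for a second stage with one constraint and two variables. It is solvable in pseudo-polynomial time for fixed $n_2$, and in polynomial time if both $k$ and the number of second-stage constraints are fixed.

Less is known for other marginals. Weighted Bernoulli sums lead to #P-hard problems [14], whereas (2) has classical closed forms for normal and exponential marginals. Sampling [19] and deterministic approximation schemes for sums of independent variables [2, 16] have running times polynomial in $1/\epsilon$, so they do not reach the exponentially small errors $\epsilon$ studied in [12]. We therefore ask for which $\mu$ the quantity (2) can be computed, and problem (1) solved, in time polynomial in the input length and $\log(1/\epsilon)$.

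For problem (1) the question requires a restriction on the second stage. Without one, the order polytope construction of [12] and [5] applies to almost any continuous distribution.

**Proposition 1.** *Suppose that $\mu$ has a finite mean and that $\sup_x\mu([x,x+h])=O(h^\rho)$ for some $\rho>0$. Then computing the expected recourse value to within $2^{-2k^2}$ is #P-hard. This holds for one constraint with random costs, and also for many constraints with deterministic costs.*

*Proof.* For a nonempty strict partial order $\prec$ on $\{1,\dots,k\}$, set $\tilde Y=\max_{i\prec j}(\tilde\xi_i-\tilde\xi_j)$. Then $\max\{\tilde Y-\beta,0\}$ is the maximum of $\sum_{i\prec j}(\tilde\xi_i-\tilde\xi_j-\beta)y_{ij}$ over $\boldsymbol y\ge\boldsymbol 0$ with $\sum y_{ij}\le1$. The dual of this program has deterministic costs. The quotient

$$
\big(\mathbb E[\max\{\tilde Y,0\}]-\mathbb E[\max\{\tilde Y-h,0\}]\big)/h
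$$

differs from $\mathbb P[\tilde Y>0]$ by at most $\mathbb P[0<\tilde Y\le h]=O(k^2h^\rho)$. By symmetry, $k!\,\mathbb P[\tilde Y\le0]$ is the number of linear extensions of $\prec$. For $h=2^{-k^2}$ and large $k$ we recover this number by rounding, and computing it is #P-hard [4]. □

We say that (1) has *width* at most $d$ if $\boldsymbol W$ is block diagonal, every block has at most $d$ rows, and every block has either at most $d$ columns or deterministic costs. Neither the number of blocks nor $k$ is restricted. Simple recourse problems have width at most 2.

Our main result, Theorem 3, classifies all computable piecewise analytic distributions, as defined in Section 2. **If $\mu$ has at most one singular point, then problems of bounded width can be solved in polynomial time. If $\mu$ has two or more, then already (2) is #P-hard.** The two halves, Theorems 1 and 2, hold under weaker assumptions. For rational parameters they give the following examples.

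| Polynomial time | #P-hard |
|---|---|
| normal, logistic, Laplace | uniform (known [12]), triangular |
| exponential, gamma, Weibull, lognormal | beta |
| Pareto and Student with finite variance | exponential truncated to a bounded interval |
| normal truncated on one side | normal truncated on both sides |

We are not aware of an earlier classification of this kind. Nor do we know of a polynomial bound in $\log(1/\epsilon)$ for lognormal or Weibull marginals, or of a hardness proof for (2) under truncated normal or general beta marginals.

Both halves rest on splitting the characteristic function of $\mu$ into one term per singular point. A sum of $k$ variables with $r$ singular points then produces $r^k$ terms. Our algorithm evaluates each term in polynomial time. It combines Fourier inversion [1], Filon's treatment of oscillatory integrals [10], geometrically graded meshes [18] and the efficient approximation of Gevrey functions [13, 15]. Our reduction follows [7] and [12] in extracting a count from the dependence on $\beta$. As no volume formula is available, it isolates the relevant terms by a finite difference of high order.

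Section 2 introduces the distributions and the splitting. Section 3 gives the algorithm, Section 4 proves hardness and the dichotomy, and Section 5 concludes.

**Notation.** Boldface letters are vectors or matrices, a tilde marks a random object, and $\mathrm i$ is the imaginary unit. The characteristic function of $\mu$ is $\varphi(t)=\int e^{\mathrm itx}\mu(\mathrm dx)$. A number or function is *computable* if it can be evaluated to within $2^{-b}$ in time polynomial in $b$ and the bit length of its rational argument. We write $\mathrm{poly}$ for a polynomial in the input length and $\log(1/\epsilon)$. Constants and polynomials may depend on the fixed distributions and on $d$, and the constant $C$ may change from line to line. A feasible decision is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the optimum. Hardness refers to deterministic polynomial-time Turing reductions.

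## 2 Regular Distributions

We call $\mu$ *regular* with *break points* $s_1<\dots<s_r$, where $r\ge1$ and $s_j\in\mathbb Q$, if it consists of atoms $w_j\ge0$ at the break points and a density part $f$ that is smooth elsewhere and satisfies

$$
D(x)^{n+1}\,|f^{(n)}(x)|\le C^{n+1}(n!)^C\min\{D(x)^\rho,\,D(x)^{-2-\rho}\}\qquad\forall n\ge0.\tag{3}
$$

Here $D(x)=\min_j|x-s_j|$, while $C\ge1$ and $\rho\in(0,1)$ are constants. Such a distribution has a finite moment of order $2+\rho/2$. We call it *computable* if $f$ and the $w_j$ are computable.

By Cauchy's estimates, (3) holds whenever, for some $\tau>0$ and all $x$, the density extends holomorphically to the disc of radius $\tau D(x)$ around $x$ and is $O(\min\{D(x)^{\rho-1},D(x)^{-3-\rho}\})$ there. This criterion covers every distribution in the table, and those in the left column need only one break point.

We use the computable step function $\vartheta$ that equals $0$ for $x\le0$, equals $1$ for $x\ge1$, and equals $(1+e^{1/x-1/(1-x)})^{-1}$ in between. Cauchy's estimates give the standard bound $|\vartheta^{(n)}|\le C^{n+1}(n!)^2$. Let $\vartheta_j$ be the rescaled copy of $\vartheta$ that rises on the middle third of $[s_j,s_{j+1}]$, and set $\vartheta_0=1$ and $\vartheta_r=0$. Define

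$$
f_j(x)=\big((\vartheta_{j-1}-\vartheta_j)f\big)(s_j+x),\qquad \varphi_j(t)=w_j+\int e^{\mathrm itx}f_j(x)\,\mathrm dx.
$$

On the support of $f_j$ we have $D(s_j+x)\le|x|\le2D(s_j+x)$. By Leibniz's rule, $f_j$ therefore satisfies (3) with $|x|$ in place of $D(x)$.

**Lemma 1.** *The characteristic function of a regular distribution satisfies*

$$
\varphi(t)=\sum_{j=1}^re^{\mathrm is_jt}\varphi_j(t),\qquad |t^n\varphi_j^{(n)}(t)|\le C^{n+1}(n!)^C\quad\forall n\ge0,\ t\ne0.\tag{4}
$$

*Proof.* The identity holds because the functions $\vartheta_{j-1}-\vartheta_j$ sum to one. Since $\varphi_j(-t)=\overline{\varphi_j(t)}$, we may assume that $t>0$. Then $\varphi_j(t)=w_j+\int e^{\mathrm iy}\,t^{-1}f_j(y/t)\,\mathrm dy$, and

$$
\partial_t^n\big[t^{-1}f_j(y/t)\big]=(-1)^nt^{-n-1}F_n(y/t)\qquad\text{for}\quad F_n=(x^nf_j)^{(n)}.
$$

Leibniz's rule gives $|F_n(x)|\le C^{n+1}(n!)^C\min\{|x|^{\rho-1},|x|^{-3-\rho}\}$. We may thus differentiate under the integral and obtain $|t^n\varphi_j^{(n)}(t)|\le w_j+\int|F_n|$. □

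Any rational point may be declared a break point, so hardness requires a condition that makes the point singular. We call $s_j$ a *kink* if $w_j>0$, or if near $x=0$ we have

$$
f(s_j+x)=p(x)+\psi(x)+\eta(x),\tag{5}
$$

where the three terms are as follows.

- $p$ is a polynomial.
- $\psi(x)=|x|^\lambda P_\pm(\log|x|)$ for $\pm x>0$, with $\lambda>-1$ and real polynomials $P_\pm$, and $\psi$ is not a polynomial.
- For some $\theta>0$ and every $n\ge0$, we have $\eta^{(n)}(x)=O(|x|^{\lambda+\theta-n})$.

Jumps, corners and the endpoints of a beta density are all kinks. The next lemma is a variant of classical Fourier asymptotics [17].

**Lemma 2.** *If $s_j$ is a kink, then there are $\lambda_j\ge0$, $\theta>0$ and a nonzero complex polynomial $P_j$ such that*

$$
\varphi_j(t)=t^{-\lambda_j}\big(P_j(\log t)+O(t^{-\theta})\big)\qquad\text{as }t\to\infty.
$$

*Proof.* We take Fourier transforms in the sense of tempered distributions. Suppose first that $\nu>0$ and that a function $u$ satisfies $|u^{(n)}(x)|\le C_n|x|^{\nu-1-n}$ for all $n\ge0$ and $x\ne0$. We claim that its transform is $O(t^{-\nu})$ for $t>0$. Take a smooth, compactly supported $\chi$ that equals $1$ near the origin. The function $\chi(tx)u(x)$ has $L^1$-norm $O(t^{-\nu})$. For $n>\nu$, the $n$-th derivative of $(1-\chi(tx))u(x)$ has $L^1$-norm $O(t^{n-\nu})$. Both parts therefore contribute $O(t^{-\nu})$ at frequency $t$.

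If $w_j>0$, the claim with $u=f_j$ and $\nu=\rho$ gives $\varphi_j(t)=w_j+O(t^{-\rho})$.

Otherwise, we move all terms of $p$ of degree above $\lambda+\theta$ into $\eta$. Then $u=f_j-p-\psi$ satisfies the hypothesis of the claim on the whole line with $\nu=\lambda+1+\theta$. The transform of $p$ vanishes for $t>0$. The transform of $x^\lambda\mathbb I_{[x>0]}$ equals $\Gamma(\lambda+1)e^{\mathrm i\pi(\lambda+1)/2}t^{-\lambda-1}$ for $t>0$. By reflection and differentiation in $\lambda$, the transform of $\psi$ equals $t^{-\lambda-1}P_j(\log t)$ there, for some polynomial $P_j$. If $P_j$ were zero, this transform would also vanish for $t<0$, because $\psi$ is real. It would then be supported at the origin, and $\psi$ would be a polynomial. □

Finally, a regular distribution is *piecewise analytic* if, on either side of each break point, $f(s_j+x)$ is locally a finite sum of terms

$$
|x|^\lambda(\log|x|)^\ell a(x),\qquad\lambda>-1,\quad\ell\in\{0,1,\dots\},\quad a\text{ real analytic at }0.\tag{6}
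$$

Its *singular points* are the break points that carry an atom or across which $f$ is not analytic.

## 3 Stochastic Programs with One Break Point

We first show that the functions $\varphi_j$ have short piecewise polynomial approximations over exponentially long ranges. Call $u:\mathbb R\setminus\{0\}\to\mathbb C$ *tame* if it is computable and, for some integer $C\ge1$,

$$
|x^nu^{(n)}(x)|\le C^{n+1}(n!)^C(1+1/|x|)\qquad\forall n\ge0,\ x\ne0.
$$

The functions $1/x$ and $e^{-x^2/2}$ are tame, and so is each $f_j$ if $\mu$ is computable. In this section, polynomials are stored densely and have coefficients in $\mathbb Q+\mathrm i\mathbb Q$.

**Lemma 3.** *Fix a tame function $u$. In time polynomial in $b$, one can partition $\{x:2^{-b}\le|x|\le2^b\}$ into rational intervals and find on each a polynomial within $2^{-b}$ of $u$.*

*Proof.* Set $n=2b+C+3$. Split each interval $\pm[2^l,2^{l+1}]$, $-b\le l<b$, into $2Cn^C$ equal parts, and interpolate $u$ at $n$ equidistant nodes of each part. By Lagrange's remainder formula, the errors in the real and imaginary parts are at most

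$$
C^{n+1}(n!)^C\,2^{b+1}\,(2Cn^C)^{-n}\le C\,2^{b+1-n}\le2^{-b-3}.
$$

Interpolation amplifies errors in the node values by at most $2^n$, so it suffices to compute them to within $2^{-b-n-1}$. □

**Lemma 4.** *Fix $d$. Given a rational polytope $S\subset\mathbb R^d$, a polynomial $p$ and $\boldsymbol\omega\in\mathbb Q^d$, one can compute $\int_Sp(\boldsymbol t)e^{\mathrm i\boldsymbol\omega^\top\boldsymbol t}\,\mathrm d\boldsymbol t$ to within $\epsilon$ in time $\mathrm{poly}$.*

*Proof.* Triangulate $S$, map each simplex affinely onto $\{0\le y_1\le\dots\le y_d\le1\}$, and integrate out one variable at a time. For rational $\omega\ne0$, an antiderivative of $p(y)e^{\mathrm i\omega y}$ is $e^{\mathrm i\omega y}\sum_l(-1)^lp^{(l)}(y)/(\mathrm i\omega)^{l+1}$. For $\omega=0$ it is a polynomial. Each of the $d$ steps at most doubles the number of terms and increases their size polynomially. Each simplex thus yields at most $2^d$ terms $\kappa e^{\mathrm i\omega}$ with $\kappa\in\mathbb Q+\mathrm i\mathbb Q$ and $\omega\in\mathbb Q$, which can be evaluated in polynomial time. □

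It follows that *each $\varphi_j$ is tame* if $\mu$ is computable. The derivative bounds are (4). To compute $\varphi_j(t)$, restrict its defining integral to $2^{-b}\le|x|\le2^b$, replace $f_j$ by the approximation of Lemma 3 with parameter $2b$, and apply Lemma 4. The error is $O(2^{-\rho b})$.

In the rest of this section, the components of $\tilde{\boldsymbol\xi}$ may have different distributions from a fixed finite family $\mathcal F$ of computable regular distributions. We denote by $\Pi$ the product of the numbers of break points of the $k$ components. A *piecewise quadratic* function is specified by a list of rational polyhedra covering $\mathbb R^d$ and a rational polynomial of degree at most two on each.

**Lemma 5.** *Fix $d$ and $\mathcal F$. Given $\boldsymbol a_0,\dots,\boldsymbol a_k\in\mathbb Q^d$ and a continuous piecewise quadratic function $g$, one can compute $\mathbb E[g(\boldsymbol a_0+\sum_l\tilde\xi_l\boldsymbol a_l)]$ to within $\epsilon$ in time $\Pi\cdot\mathrm{poly}$.*

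*Proof.* We may assume that $\boldsymbol a_1,\dots,\boldsymbol a_k$ are nonzero.

*Step 1: Smoothing.* Set $\tilde{\boldsymbol u}=\boldsymbol a_0+\sum_l\tilde\xi_l\boldsymbol a_l$ and $\tilde{\boldsymbol v}=\tilde{\boldsymbol u}+\tilde{\boldsymbol z}/R$, where $\tilde{\boldsymbol z}$ is an independent standard normal vector and $R$ is a positive integer. Let $g_R$ equal $g$ on $[-R,R]^d$ and zero elsewhere. There is $L=2^{\mathrm{poly}}$, independent of $R$, that bounds $|g(\boldsymbol 0)|$ and the moments of order $2+\rho/2$ of $\tilde{\boldsymbol u}$ and $\tilde{\boldsymbol v}$, and for which

$$
|g(\boldsymbol u)-g(\boldsymbol v)|\le L(1+\|\boldsymbol u\|+\|\boldsymbol v\|)\,\|\boldsymbol u-\boldsymbol v\|.\tag{7}
$$

Hence $\mathbb E|g(\tilde{\boldsymbol u})-g(\tilde{\boldsymbol v})|=O(L^2/R)$ and $\mathbb E|g(\tilde{\boldsymbol v})-g_R(\tilde{\boldsymbol v})|=O(L^2R^{-\rho/2})$. We choose $R=2^{\mathrm{poly}}$ so that these errors sum to at most $\epsilon/4$. Fourier inversion gives

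$$
\mathbb E[g_R(\tilde{\boldsymbol v})]=\frac1{(2\pi)^d}\int\hat g_R(\boldsymbol t)\,e^{\mathrm i\boldsymbol a_0^\top\boldsymbol t}\prod_{l=1}^k\mathbb E\big[e^{\mathrm i\tilde\xi_l\boldsymbol a_l^\top\boldsymbol t}\big]\prod_{l=1}^de^{-(t_l/R)^2/2}\,\mathrm d\boldsymbol t,\tag{8}
$$

where $\hat g_R(\boldsymbol t)=\int g_R(\boldsymbol u)e^{-\mathrm i\boldsymbol t^\top\boldsymbol u}\,\mathrm d\boldsymbol u$.

*Step 2: Expansion.* Since $d$ is fixed, we can triangulate $[-R,R]^d$ in polynomial time so that $g$ is quadratic on each simplex. For a simplex $S$ with vertices $\boldsymbol v_0,\dots,\boldsymbol v_d$, we have

$$
\int_Se^{-\mathrm i\boldsymbol t^\top\boldsymbol u}\,\mathrm d\boldsymbol u=d!\,\mathrm{Vol}(S)\sum_{j=0}^d\frac{e^{-\mathrm i\boldsymbol t^\top\boldsymbol v_j}}{\prod_{l\ne j}\mathrm i\,\boldsymbol t^\top(\boldsymbol v_l-\boldsymbol v_j)}
$$

whenever no denominator vanishes, see [3]. Differentiating at most twice in $\boldsymbol t$ accounts for the quadratic weight. We substitute the resulting formula for $\hat g_R$, together with (4), into (8). Outside a null set, the integrand becomes a sum of $\Pi\cdot\mathrm{poly}$ terms

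$$
\kappa\,e^{\mathrm i\boldsymbol\omega^\top\boldsymbol t}\prod_{l=1}^Nu_l(\boldsymbol d_l^\top\boldsymbol t),\qquad N\le k+2d+2.\tag{9}
$$

Here $\kappa\in\mathbb Q+\mathrm i\mathbb Q$ and $\boldsymbol\omega\in\mathbb Q^d$ have polynomial size, and the $u_l$ belong to a fixed finite list of tame functions. The $\boldsymbol d_l$ belong to a set $\mathcal D$ of polynomially many nonzero rational vectors: $\boldsymbol a_1,\dots,\boldsymbol a_k$, the edge vectors of the simplices, and the unit vectors divided by $R$.

*Step 3: Truncation.* Let $\Omega$ be the bounded set of all $\boldsymbol t$ with $2^{-b}\le|\boldsymbol d^\top\boldsymbol t|\le2^b$ for every $\boldsymbol d\in\mathcal D$. The unexpanded integrand of (8) is at most $e^{-\|\boldsymbol t\|^2/(2R^2)}\int|g_R|$ in modulus. This is at most $2^{\mathrm{poly}}$ times the density of $R\tilde{\boldsymbol z}$. Each $R\boldsymbol d^\top\tilde{\boldsymbol z}$ is centered normal with variance between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so $\mathbb P[R\tilde{\boldsymbol z}\notin\Omega]\le2^{\mathrm{poly}-b}$. For some $b=\mathrm{poly}$, restricting (8) to $\Omega$ thus changes it by at most $\epsilon/4$.

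*Step 4: Integration.* The number of terms (9), the volume of $\Omega$ and the moduli of all factors on $\Omega$ are at most $2^{\mathrm{poly}}$. We may therefore replace each $u_l$ by the approximation of Lemma 3, with a sufficiently large parameter $b'=\mathrm{poly}$, at a total error of $\epsilon/4$.

For each term, consider the hyperplanes $\boldsymbol d_l^\top\boldsymbol t=x$, where $x$ ranges over the interval endpoints for $u_l$, together with the hyperplanes that define $\Omega$. There are polynomially many. In fixed dimension they cut $\Omega$ into polynomially many polytopes, which can be listed in polynomial time [9]. On each polytope, the approximated term is $e^{\mathrm i\boldsymbol\omega^\top\boldsymbol t}$ times a polynomial in $d$ variables of polynomial degree and size. Lemma 4 evaluates all these integrals to a total error of $\epsilon/4$. □

**Theorem 1.** *Fix $d$ and a finite family $\mathcal F$ of computable regular distributions. For instances of (1) with width at most $d$ and independent marginals from $\mathcal F$, an $\epsilon$-optimal decision and the optimal value to within $\epsilon$ can be computed deterministically in time $\Pi\cdot\mathrm{poly}$. In particular, the time is polynomial if every marginal has one break point.*

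*Proof.* The value $Q$ is a sum over the blocks. Consider one block, with matrix $\boldsymbol W'$, costs $\boldsymbol q$ and right-hand side $\boldsymbol u$. After deleting redundant rows, $\boldsymbol W'$ has full row rank.

If $\boldsymbol q$ is deterministic, then the value of the block, whenever finite, is the minimum of $\boldsymbol\pi^\top\boldsymbol u$ over the polynomially many vertices $\boldsymbol\pi$ of the dual polyhedron. This formula defines a continuous piecewise linear function of all $\boldsymbol u$.

Otherwise, $(\boldsymbol q,\boldsymbol u)$ has dimension at most $2d$. The value is finite on a polyhedral cone. It is continuous there and equals $\boldsymbol q_B^\top(\boldsymbol W'_B)^{-1}\boldsymbol u$ on the subcone where the basis $B$ is optimal. The Euclidean projection onto the cone is piecewise linear, with one piece per face. Composing with it gives a continuous piecewise quadratic extension, which can be constructed in polynomial time.

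For fixed $\boldsymbol x$, the pair $(\boldsymbol q,\boldsymbol u)$ is affine in $\boldsymbol\xi$. Lemma 5 thus evaluates the objective of (1a) at any rational feasible point. The objective is concave on the feasible set. By (7), its modulus and its Lipschitz constant are bounded there by some $L'=2^{\mathrm{poly}}$.

Within the affine hull of the feasible set, consider the hypograph of the objective, truncated below at $-L'-1$. This convex body has a weak membership oracle, and linear programming provides inscribed and circumscribed balls of polynomial encoding length. Weak linear optimization over such a body takes oracle-polynomial time [11, Section 4.3]. We maximize the last coordinate to accuracy $2^{-\mathrm{poly}}$ and project the resulting decision onto the feasible set. The Lipschitz bound shows that the projection is $\epsilon$-optimal. □

Theorem 1 applies to distributions on $[0,1]$ that are arbitrarily close to uniform. For rational $\delta\in(0,1)$, the density $\vartheta((1-x)/\delta)/(1-\delta/2)$ on $x>0$ is regular with the single break point $0$. Its total variation distance from the uniform distribution is at most $\delta$. Smoothing one of the two jumps therefore removes the hardness of (2) established in [12].

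## 4 Stochastic Programs with Several Break Points

Throughout this section, $\mu$ is regular with $r\ge2$ break points, and $s_1$ and $s_2$ are kinks. We do not assume that $\mu$ is computable. We reduce from the following problem, which is #P-hard [20].

> **#PERFECT MATCHING**
>
> **Instance.** A loopless multigraph $G$ with vertices $0,\dots,2n-1$ and edges $\{u_l,v_l\}$, $l=1,\dots,k$, where $k\ge n$.
>
> **Question.** Determine the number $N(G)$ of perfect matchings of $G$.

For a positive integer $a$, replacing each $\tilde\xi_l$ by $a(\tilde\xi_l-s_1)$ turns (2) into $a\,\mathcal Q_\mu(\boldsymbol\alpha,\beta/a+s_1\sum_l\alpha_l)$. We may thus assume that the break points are integers and that $s_1=0$. We may also assume that $k$ exceeds any given constant.

By Lemma 2, there are an integer $\Lambda\ge1$, a number $\theta>0$ and complex numbers $z_1,z_2$ of modulus one such that

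$$
|\varphi_j(t)|\ge t^{-\Lambda},\qquad\frac{\varphi_j(t)}{|\varphi_j(t)|}=z_j+O\Big(\frac1{\log t}\Big),\qquad\frac{\varphi_j(\alpha t)}{\varphi_j(t)}=1+O\big(\alpha-1+t^{-\theta}\big)\tag{10}
$$

for $j\in\{1,2\}$, $\alpha\in[1,2]$ and all large $t$. Here $z_j$ is the normalized leading coefficient of $P_j$.

Set $B=2^k$, $M=2^{k^3}$, $h=M^{-2}$ and $m=3\Lambda k+4$. We encode $G$ by

$$
\alpha_l=1+\frac{B^{u_l}+B^{v_l}}M,\qquad\beta=s_2\Big(n+\frac1M\sum_{v=0}^{2n-1}B^v\Big),
$$

so that $0\le\alpha_l-1\le2^{2k^2-k^3}$. We then form the finite difference

$$
\Delta(G)=-\pi\sum_{\ell=-m}^m(-1)^\ell\binom{2m}{m+\ell}\mathcal Q_\mu(\boldsymbol\alpha,\beta+\ell h).
$$

The next lemma shows that $\Delta(G)$ is almost proportional to $N(G)$. To state it, define

$$
K(t)=\frac{(2-2\cos ht)^m}{t^2},\qquad\Phi=\varphi_1^{k-n}\varphi_2^n,\qquad J=\mathrm{Re}\int_M^\infty\Phi K\,\mathrm dt,\qquad J^+=\int_M^\infty|\Phi|K\,\mathrm dt.
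$$

These objects depend on $G$ only through $k$ and $n$.

**Lemma 6.** *We have $J^+\ge M^{1-m}$ and $|\Delta(G)-N(G)J|\le2^{-\Omega(k^3)}J^+$.*

*Proof.* On $[2M^2,4M^2]$ we have $K\ge(4M^2)^{-2}$, and $|\Phi|\ge(4M^2)^{-\Lambda k}$ by (10). Hence $J^+\ge M^{-3\Lambda k-3}=M^{1-m}$.

*Step 1: A Fourier representation.* We use the identities

$$
\max\{y,0\}=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos ty}{t^2}\,\mathrm dt,\qquad\sum_{\ell=-m}^m(-1)^\ell\binom{2m}{m+\ell}e^{-\mathrm i\ell ht}=(2-2\cos ht)^m.
$$

The finite difference annihilates affine functions of $\beta$. Tonelli's theorem and (4) therefore give

$$
\Delta(G)=\mathrm{Re}\int_0^\infty e^{-\mathrm i\beta t}\prod_{l=1}^k\varphi(\alpha_lt)\,K(t)\,\mathrm dt=\sum_\sigma\mathrm{Re}\int_0^\infty e^{\mathrm i\gamma_\sigma t}\Phi_\sigma(t)K(t)\,\mathrm dt.\tag{11}
$$

The sum ranges over all $\sigma\in\{1,\dots,r\}^k$, with $\gamma_\sigma=\sum_l\alpha_ls_{\sigma_l}-\beta$ and $\Phi_\sigma(t)=\prod_l\varphi_{\sigma_l}(\alpha_lt)$.

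*Step 2: The terms with $\gamma_\sigma=0$ are the matchings.* We have

$$
M\gamma_\sigma=B^{k^2}\Big(\sum_ls_{\sigma_l}-ns_2\Big)+\sum_{v=0}^{2n-1}B^v\Big(\sum_{l:\,v\in\{u_l,v_l\}}s_{\sigma_l}-s_2\Big).
$$

The powers of $B$ are distinct, and each bracket is an integer of modulus at most $ks_r<B$. Thus $\gamma_\sigma=0$ if and only if all brackets vanish, and $|\gamma_\sigma|\ge1/M$ otherwise.

Since $0=s_1<s_2<\dots<s_r$, the bracket of $v$ vanishes exactly when one edge at $v$ has $\sigma_l=2$ and all others have $\sigma_l=1$. If this holds for every $v$, then $n$ edges have $\sigma_l=2$, and the first bracket vanishes too. The vectors $\sigma$ with $\gamma_\sigma=0$ are therefore in bijection with the perfect matchings.

*Step 3: Each matching contributes about $J$.* Let $\gamma_\sigma=0$. Since $K(t)\le h^{2m}t^{2m-2}$, the range $t\le M$ contributes at most $C^kM^{-2m-1}$ to the integral in (11). The vector $\sigma$ has $k-n$ ones and $n$ twos. The last relation in (10) thus gives $|\Phi_\sigma(t)-\Phi(t)|\le2^{-\Omega(k^3)}|\Phi(t)|$ for $t\ge M$. Hence the term of $\sigma$ differs from $J$ by at most $2^{-\Omega(k^3)}J^+$.

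*Step 4: All other terms are negligible.* Let $\gamma_\sigma\ne0$. The substitution $\tau=ht$ turns the integral into

$$
h\int_0^\infty e^{\mathrm i(\gamma_\sigma/h)\tau}H(\tau)\,\mathrm d\tau,\qquad H(\tau)=\Phi_\sigma(\tau/h)\cdot\frac{(2-2\cos\tau)^m}{\tau^2},
$$

where $|\gamma_\sigma/h|\ge M$. Let $j\le m$. The bounds (4) are invariant under rescaling of $t$, so the $j$-th derivative of the first factor of $H$ is at most $k^jC^{k+j}(j!)^C\tau^{-j}$ in modulus. On the complex disc of radius $\min\{\tau,1\}/2$ around $\tau$, the second factor is bounded by $C^m\min\{\tau^{2m-2},\tau^{-2}\}$. Cauchy's estimates and Leibniz's rule give

$$
|H^{(j)}(\tau)|\le2^{O(k\log k)}\min\{\tau^{2m-2-j},\tau^{-2}\}\qquad\forall j\le m.
$$

We may thus integrate by parts $m$ times without boundary terms. This bounds the integral by $2^{O(k\log k)}M^{-m}\le2^{-\Omega(k^3)}J^+$.

The sum (11) has only $r^k$ terms, so the claim follows from Steps 2–4. □

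Two obstacles remain. We do not know $J$, and $J$ may be much smaller than $J^+$. We measure $J$ on a reference graph, and we avoid small values of $J$ by a majority vote.

**Theorem 2.** *Let $\mu$ be a regular distribution with at least two break points, of which the smallest two are kinks. There is a constant $C_\mu$ such that computing $\mathcal Q_\mu(\boldsymbol\alpha,\beta)$ to within $2^{-C_\mu k^4}$ is #P-hard, even for $\boldsymbol\alpha\in[1,2]^k$.*

*Proof.* The binomial coefficients in $\Delta(G)$ sum to $4^m$. Evaluating $\mathcal Q_\mu$ to within $(4M)^{-m}=2^{-O(k^4)}$ thus yields an approximation $\hat\Delta(G)$ with error at most $\pi M^{-m}\le\pi J^+/M$. Hence the estimate of Lemma 6 also holds for $\hat\Delta(G)$.

Set $z=z_1^{k-n}z_2^n$. By (10), we have $\Phi/|\Phi|=z+O(k^{-2})$ on $[M,\infty)$. Since $K\ge0$, it follows that $J=(\mathrm{Re}\,z+O(k^{-2}))J^+$.

Suppose first that $|\mathrm{Re}\,z|\ge1/4$. Then $|J|\ge J^+/8$, and so

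$$
|\hat\Delta(G)/J-N(G)|\le2^{-\Omega(k^3)}.
$$

Let $G_0$ consist of $n$ disjoint edges, one of which has multiplicity $k-n+1$. This graph has the same $k$ and $n$, hence the same $J$, and $N(G_0)=k-n+1$. As $N(G)\le2^k$, the count $N(G)$ is the integer nearest to

$$
(k-n+1)\,\hat\Delta(G)/\hat\Delta(G_0).\tag{12}
$$

The factor $\pi$ cancels, so (12) is a rational number.

In general, we apply this procedure to the disjoint unions of $\ell=1$, $2$ and $4$ copies of $G$. These graphs have $N(G)^\ell$ perfect matchings, and $z$ is replaced by $z^\ell$. We take the integer part of the $\ell$-th root of each result, and output zero if a result is negative or undefined.

If $|\zeta|=1$ and $|\mathrm{Re}\,\zeta|<1/4$, then $\mathrm{Re}\,\zeta^2<-7/8$ and $\mathrm{Re}\,\zeta^4>17/32$. Thus at most one of $z$, $z^2$ and $z^4$ has a real part of modulus below $1/4$. At least two of the three outputs equal $N(G)$, and we return the majority. The reduction makes $O(k)$ queries of polynomial size, and all other steps take polynomial time. □

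As in [12], hardness carries over to decisions. For $\gamma\in\mathbb Q$, consider the simple recourse problem

$$
\underset{x\in[0,1]}{\text{maximize}}\quad\gamma x+\mathbb E\Big[\max\big\{-y_1\,:\,y_1-y_2=(\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta)x,\ \boldsymbol y\in\mathbb R^2_+\big\}\Big].\tag{13}
$$

It has width one, and its objective equals $(\gamma-\mathcal Q_\mu(\boldsymbol\alpha,\beta))x$.

**Corollary 1.** *Under the assumptions of Theorem 2, finding an $\epsilon$-optimal decision for (13) is #P-hard for $\epsilon=2^{-C_\mu k^4}/3$. Moreover, under the counting exponential time hypothesis, no algorithm computes (2) to within a given $\epsilon$ in time $2^{o(k)}\cdot\mathrm{poly}$.*

*Proof.* Let $x$ be $\epsilon$-optimal. If $x\ge1/2$, then $\mathcal Q_\mu(\boldsymbol\alpha,\beta)\le\gamma+2\epsilon$. Otherwise $\mathcal Q_\mu(\boldsymbol\alpha,\beta)\ge\gamma-2\epsilon$. Since $0\le\mathcal Q_\mu(\boldsymbol\alpha,\beta)=O(\|\boldsymbol\alpha\|_1+|\beta|)$, polynomially many bisection steps on $\gamma$ determine this value to within $3\epsilon$.

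Under the stated hypothesis, perfect matchings in graphs with $k$ edges cannot be counted in time $2^{o(k)}$ [6]. The queries in the proof of Theorem 2 involve at most $4k$ random variables. □

Under this hypothesis, the factor $\Pi=r^k$ in Theorem 1 thus cannot be made subexponential for any such distribution. We now combine the two theorems.

**Theorem 3.** *Let $\mu$ be computable and piecewise analytic.*

*(i) If $\mu$ has at most one singular point, then (2) can be computed to within $\epsilon$ in time $\mathrm{poly}$. For every fixed $d$, the same holds for the optimal value and an $\epsilon$-optimal decision of any instance of (1) with width at most $d$.*

*(ii) If $\mu$ has at least two singular points, then all three tasks are #P-hard, already for the instances (13).*

*Proof.* We first show that every singular point is a kink. This is clear for atoms, so consider a singular point $s_j$ with $w_j=0$. Expanding the analytic factors in (6) gives a convergent series $f(s_j+x)=\sum_\lambda\psi_\lambda(x)$, where $\psi_\lambda(x)=|x|^\lambda P_{\lambda,\pm}(\log|x|)$ for $\pm x>0$. Only finitely many exponents $\lambda$ lie below any given bound.

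If every $\psi_\lambda$ were a polynomial, the series would be a power series, and $f$ would be analytic across $s_j$. So let $\psi$ be the first term that is not a polynomial, $p$ the sum of the earlier terms, and $\eta$ the sum of the later ones. On either side, $\eta$ is a finite sum of terms (6) whose exponents exceed that of $\psi$. Hence (5) holds.

Next, a break point that is not singular can be deleted, provided that another one remains. Near the deleted point $f$ is analytic, and elsewhere $D$ changes by a bounded factor, so (3) is preserved.

In case (i) we are left with one break point, and Lemma 5 and Theorem 1 apply. In case (ii) we are left with at least two, all of them kinks, and Theorem 2 and Corollary 1 apply. Hardness of the optimal value follows because it equals $\gamma-\mathcal Q_\mu(\boldsymbol\alpha,\beta)$ in (13) for large $\gamma$. □

## 5 Conclusion

For recourse problems of bounded width, the uniform distribution is hard because its density has two singular points. Bounded support is not the cause. The tapered uniform distribution of Section 3 is tractable, while a mixture of two exponential distributions with different rational origins is hard. Truncating a normal distribution on both sides, however far out, makes high-accuracy solution #P-hard, whereas truncating it on one side does not.

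These statements concern exponentially small errors and are consistent with the efficiency of sampling at moderate accuracy [19]. The degree of the polynomial in Theorem 1 grows with the width, and we make no claim of practical efficiency. Our results leave open the regular distributions with several break points at which the density vanishes to infinite order, such as the logit-normal distribution. They also leave open whether Theorem 1 extends to random recourse matrices of bounded size.
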